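\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amssymb,amsthm,enumerate,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathcal P}
\newcommand{\F}{\mathcal F}
\newcommand{\UU}{\mathcal U}
\newcommand{\TT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\renewcommand{\d}{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\MMD}{MMD}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Wasserstein Gradient Flows of the MMD with Distance Kernel:\\
Escape of Mass to Infinity and\\ Confinement by Sobolev Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

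\begin{document}
\maketitle

\begin{abstract}
We study Wasserstein gradient flows $\gamma_t$ of the maximum mean discrepancy (MMD) with the kernel $-|x-y|$ on $\R^d$, and prove that they can diverge in the Wasserstein space. For every $d\ge12$, there are a smooth, compactly supported target $\nu$ and a nonempty open subset of $\PP_2(\R^d)$ such that $W_2(\gamma_t,\nu)\to\infty$ for every bounded initial density in this set. The mass escapes along a thin jet with an inverse-square tail, and an arbitrarily small fraction of outliers in the data can trigger this. No heavier tail is possible: in every dimension, the flow satisfies Chebyshev's inequality uniformly in time, and compact supports grow at most like $t^{1/3}$. Furthermore, we extend the Sobolev regularization of Duong, Rux, Stein and Steidl from the line to $\R^d$, and show that any positive amount of it confines the support for all times.
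\end{abstract}

\section{Introduction}

Gradient flows of the maximum mean discrepancy (MMD) move a probability measure towards a target $\nu$ by pairwise attraction and repulsion, and are used for sampling and generative modeling, see, e.g., \cite{AKSG,HWAH}. This paper concerns the negative distance kernel $-|x-y|$, whose MMD is also called the energy distance. Its forces do not decay with the distance, and far from the target, attraction and repulsion cancel to leading order. We ask whether the flow nevertheless stays bounded.

On the real line, the answer is yes. The functional is geodesically convex, the flow is described by quantile functions \cite{DSBHS}, and it converges to the target in $W_2$ for bounded, compactly supported densities \cite{DFHM}. It does leave a thin layer of mass behind. Duong, Rux, Stein and Steidl \cite{DRSS} called this the \emph{dissipation-of-mass} defect, and showed numerically that a Sobolev penalty on the quantile function removes it. They expected that in several dimensions mass can even \emph{spread to infinity}, and they proposed to prevent this by their regularization, see \cite[Section 1 and Remark 3.5]{DRSS}. Neither statement is proved there. For the related Coulomb kernel, see \cite{BV}.

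For $d\ge2$, geodesic convexity is lost \cite{HGBS}. Rosenzweig, Slep\v{c}ev and Wang \cite{RSW} proved that the flow of densities exists globally, and that it converges to the target \emph{provided that} a moment and an $L_p$-norm stay bounded in time. They asked whether such bounds propagate. For data with finite second moments, they obtained compactness of the orbit in $W_p$ for $1\le p<2$, see also the account in \cite[Section 1.4]{DLRR}. Fornasier, Huang and Sun \cite{FHS} proved that the support stays bounded if the target has mass larger than one, which excludes the MMD. On the torus, where mass cannot escape, local convergence was shown in \cite{CCCF}. These results leave open whether the flow is bounded in its own metric $W_2$, even for smooth, compactly supported data.

We show that it need not be, determine how much mass can escape, and prove that the regularization stops it. More precisely, we obtain the following.
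\begin{itemize}
\item \emph{Divergence}, see Theorem \ref{thm:main}, which is our main result. For $d\ge12$, there are a target with $C_c^\infty$-density and an open set of initial measures for which
\[
W_2(\gamma_t,\nu)\to\infty\qquad\text{as }t\to\infty,
\]
although the MMD decreases. Pairs $(\gamma_0,\nu)$ with this behavior are dense in total variation. The escape criterion behind this, Theorem \ref{thm:escape}, holds for all $d\ge2$.
\item \emph{Sharp bounds in every dimension}, see Theorem \ref{thm:bounds}. We always have
\[
\gamma_t(|x|>r)\le \frac{\max\{m_2(\gamma_0),\,32\,m_2(\nu)\}}{r^2}\qquad\text{for all }t\ge0,\ r>0,
\]
where $m_2$ is the second moment. The divergent flows attain the order $r^{-2}$. For compactly supported data, the support grows at most like $t^{1/3}$ and $W_2^2(\gamma_t,\nu)$ at most like $\log t$. Both rates are attained by the singular data of Example \ref{ex:line}.
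\item \emph{Confinement by regularization}, see again Theorem \ref{thm:bounds}. For every $\lambda>0$ and bounded data, the multivariate version of the flow in \cite{DRSS} stays in a fixed ball. Above an explicit threshold for $\lambda$, it converges to the target exponentially fast in $W_\infty$, see Proposition \ref{prop:exp}.
\end{itemize}

\paragraph{Outline of the paper.}
Section \ref{sec:flows} introduces the flow on $\PP_2(\R^d)$ and its regularized counterpart on $L_2$. The upper bounds for both are proved in Section \ref{sec:bounds}. Section \ref{sec:escape} contains the main theorem and the analysis of the escaping jet. An auxiliary stationary configuration is constructed in the appendix.

\section{Gradient Flows of the MMD}\label{sec:flows}

In this section, we fix the notation and define the two flows. For background on the Wasserstein spaces $(\PP_p(\R^d),W_p)$, we refer to \cite{AGS}.

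\subsection{Flows on \texorpdfstring{$\PP_2(\R^d)$}{P2(Rd)}}

Let $u(x)\coloneqq x/|x|$ with $u(0)\coloneqq0$, and $P_x\coloneqq I-u(x)u(x)^\top$. For $x\ne0$, we have $\nabla u(x)=P_x/|x|$ and $\dive u(x)=(d-1)/|x|$. The subdifferential $\partial|\cdot|(b)$ is $\{u(b)\}$ for $b\neq0$, and the closed unit ball for $b=0$. For $a\ne0$ and $\xi\in\partial|\cdot|(b)$, the triangle inequality gives
\begin{equation}\label{eq:unit}
|u(a)-\xi|\le\frac{2|a-b|}{|a|},\qquad 1-u(a)\cdot\xi\le\frac{2|a-b|^2}{|a|^2}.
\end{equation}
For $\mu,\nu\in\PP_1(\R^d)$, the MMD functional is
\begin{equation}\label{eq:mmd}
\F_\nu(\mu)\coloneqq\MMD^2(\mu,\nu)\coloneqq-\frac12\iint|x-y|\d(\mu-\nu)(x)\d(\mu-\nu)(y)
=C_d\int\frac{|\hat\mu(\xi)-\hat\nu(\xi)|^2}{|\xi|^{d+1}}\d\xi
\end{equation}
with $C_d>0$, see \cite{SR}. It is jointly $W_1$-continuous and vanishes only for $\mu=\nu$. Its \emph{potential} and \emph{velocity} are
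\[
\psi_{\mu,\nu}\coloneqq|\cdot|*(\nu-\mu),\qquad v_{\mu,\nu}\coloneqq u*(\mu-\nu).
\]
Expanding the square yields
\begin{equation}\label{eq:expand}
\F_\nu(\mu')-\F_\nu(\mu)=\int\psi_{\mu,\nu}\d(\mu'-\mu)+\MMD^2(\mu',\mu).
\end{equation}
The \emph{Wasserstein gradient flow} of $\F_\nu$ solves
\begin{equation}\label{eq:wgf}
\partial_t\gamma_t+\dive(v_t\gamma_t)=0,\qquad v_t\coloneqq v_{\gamma_t,\nu}.
\end{equation}
The following is a special case of \cite[Theorem 1.2]{RSW} and the dissipation identity proved there, see also \cite[Theorem 4.1]{FHS}.

\begin{theorem}[Well-posedness]\label{thm:wp}
Let $d\ge2$, and let $\gamma_0,\nu\in\PP_2(\R^d)$ have bounded densities. Then \eqref{eq:wgf} has a unique global solution whose density and second moment are bounded on bounded time intervals. The field $v$ is continuous, and Lipschitz in $x$ locally uniformly in $t$. With its flow map $X_t$, it holds $\gamma_t=(X_t)_\#\gamma_0$ and
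\[
\frac{\d}{\d t}\F_\nu(\gamma_t)=-D(t),\qquad D(t)\coloneqq\int|v_t|^2\d\gamma_t .
\]
\end{theorem}

The next lemma is a form of the asymptotic criticality shown in \cite{RSW,FHS}. We include the short proof.

\begin{lemma}\label{lem:D}
In the setting of Theorem \ref{thm:wp}, we have $D(t)\to0$ as $t\to\infty$.
\end{lemma}

\begin{proof}
Write $X=X_t(z)$, $V=v_t(X_t(z))$, and $X',V'$ for the same quantities at $z'$. Then $V=\int u(X-X')\d\gamma_0(z')-(u*\nu)(X)$. We may differentiate under the integral, since $|\nabla u(X-X')(V-V')|$ is at most the Lipschitz constant of $v_t$. After symmetrization,
\[
D'=\iint(V-V')\cdot\nabla u(X-X')(V-V')\d\gamma_0\d\gamma_0-2\int V\cdot\nabla(u*\nu)(X)V\d\gamma_0\ge-CD,
\]
because $\nabla u$ is positive semidefinite and $\nabla(u*\nu)$ is bounded. Hence $D(t)\le e^C\int_t^{t+1}D$, and $D$ is integrable on $(0,\infty)$.
\end{proof}

\subsection{Flows on \texorpdfstring{$L_2$}{L2} with Sobolev regularization}

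As a substitute for quantile functions, we use maps $g\colon\Omega\to\R^d$ on the cube $\Omega\coloneqq(0,1)^n$, $n\ge1$, with Lebesgue measure $\Lambda$. For $\nu\in\PP_2(\R^d)$, $q\in L_\infty(\Omega;\R^d)$ and $\lambda\ge0$, consider
\[
\widetilde F_\nu(g)\coloneqq\F_\nu(g_\#\Lambda)+\frac\lambda2\int_\Omega|\nabla(g-q)|^2\d s .
\]
The two penalties of \cite{DRSS} correspond to $q=0$ and to a map with $q_\#\Lambda=\nu$, for instance the optimal transport map if $n=d$. With the Neumann Laplacian $\Delta$, the Cauchy problem for $\widetilde F_\nu$ is
\begin{equation}\label{eq:cauchy}
\begin{cases}
\partial_tg=\lambda\Delta(g-q)+f,\qquad f(t,s)=\displaystyle\int_\Omega\xi(t,s,s')\d s'-\int\chi(t,s,y)\d\nu(y),\\
g(0)=g_0,
\end{cases}
\end{equation}
where $\xi$ and $\chi$ are measurable and satisfy a.e.
\[
\xi(t,s,s')=-\xi(t,s',s)\in\partial|\cdot|\big(g(t,s)-g(t,s')\big),\qquad \chi(t,s,y)\in\partial|\cdot|\big(g(t,s)-y\big).
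\]
A \emph{strong solution} is a function $g\in C([0,\infty);L_2)\cap H^1_{\rm loc}((0,\infty);L_2)$ satisfying \eqref{eq:cauchy} for a.e.\ $t$. If $\lambda>0$, this includes that $g(t)-q$ lies in the domain of $\Delta$.

\begin{remark}[Relation to the other flows]\label{rem:relation}
For $d=n=1$, the quantile flows of \cite[Proposition 3.6]{DRSS} solve \eqref{eq:cauchy} with $\xi=\operatorname{sgn}(s-s')$ and the quantile function $q$ of $\nu$. For $\lambda=0$, every flow from Theorem \ref{thm:wp} gives the solution $g(t)=X_t\circ g_0$, where $g_0$ is any map with $(g_0)_\#\Lambda=\gamma_0$. For $d\ge2$ and $\lambda>0$, the measures $g(t)_\#\Lambda$ depend on the parametrization, and we do not claim that they form a Wasserstein gradient flow.
\end{remark}

\begin{proposition}
For $\lambda>0$ and $g_0\in L_2(\Omega;\R^d)$, problem \eqref{eq:cauchy} has a strong solution.
\end{proposition}

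\begin{proof}
Replace $\partial|\cdot|$ by $u_\eps(x)\coloneqq x/\sqrt{|x|^2+\eps^2}$. This gives a heat equation for $w_\eps=g_\eps-q$ whose nonlinearity $f_\eps$ is globally Lipschitz on $L_2$, so it has a global solution. Since $|f_\eps|\le2$, the functions $w_\eps-e^{\lambda t\Delta}(g_0-q)$ are bounded in $H^1(0,T;L_2)\cap L_\infty(0,T;H^1)$ for each $T$. Along a subsequence, $g_\eps\to g$ in $C([0,T];L_2)$ for all $T$ and a.e., while $u_\eps(g_\eps(t,s)-g_\eps(t,s'))$ and $u_\eps(g_\eps(t,s)-y)$ converge weakly-$*$ to some $\xi$ and $\chi$. These have norm at most one, and $\xi$ is antisymmetric. Wherever the limiting argument is nonzero, they equal $u$ of this argument. Thus $g$ is a mild solution with bounded $f$, and hence a strong one.
\end{proof}

\section{Bounds with and without Sobolev Regularization}\label{sec:bounds}

We first bound the mass that can move far away, uniformly in $\lambda\ge0$. The same computation shows that the regularization stops the growth of the support.

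\begin{theorem}\label{thm:bounds}
Let $d\ge1$, $\lambda\ge0$, and let $g$ be a strong solution of \eqref{eq:cauchy}. Set
\[
w\coloneqq g-q,\qquad\sigma^2\coloneqq\esssup_{s\in\Omega}\int|y-q(s)|^2\d\nu(y),\qquad B\coloneqq\max\{\|w(0)\|_{L_2}^2,\,32\sigma^2\}.
\]
\begin{enumerate}[\rm(i)]
\item For all $t\ge0$ and $r>0$, it holds $\Lambda(|w(t)|>r)\le B/r^2$.
\item If $g_0$ is bounded, then $\|w(t)\|_{L_\infty}\le\|w(0)\|_{L_\infty}+3(\sigma^2t)^{1/3}$.
\item If $g_0$ is bounded and $\lambda>0$, then
\[
\sup_{t\ge0}\|w(t)\|_{L_\infty}\le C\big(1+\lambda^{-\frac{n}{3n+4}}\big),
\]
where $C$ depends only on $n$, $\sigma$ and $\|w(0)\|_{L_\infty}$.
\end{enumerate}
\end{theorem}

With $q=0$ and Remark \ref{rem:relation}, part (i) is the Chebyshev inequality from the introduction. Integrating it gives $\|w\|_{L_2}^2\le1+2B\log_+\|w\|_{L_\infty}$. For bounded $g_0$, we therefore have
\[
W_2^2(g(t)_\#\Lambda,\nu)\le C\log\big(2+\min\{t,\lambda^{-1}\}\big).
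\]
The symmetrization in the proof is in the spirit of Lieb's bound on the ionization of atoms \cite{Lieb}.

\begin{proof}
Fix $r>0$, and let $z\coloneqq(|w|-r)_+$ and $A\coloneqq\{|w(t)|>r\}$. Since $a\mapsto(|a|-r)_+$ is convex, Kato's inequality shows that
\begin{equation}\label{eq:kato}
\partial_tz-\lambda\Delta z\le1_A\,u(w)\cdot f
\end{equation}
weakly with Neumann boundary conditions. By \eqref{eq:unit} with $a=w$ and $b=g-y$, we have
\begin{equation}\label{eq:attr}
u(w)\cdot\int\chi\d\nu\ge1-\frac{2\sigma^2}{r^2}\qquad\text{on }A.
\end{equation}

(i) Let $U(t,r)\coloneqq\int_\Omega z\d s$ and $M(t,r)\coloneqq\Lambda(A)$. The antisymmetry of $\xi$ and the Cauchy--Schwarz inequality give
\[
\int_A\int_Au(w(s))\cdot\xi\d s'\d s\le\frac12\int_A\int_A|u(w(s))-u(w(s'))|\d s'\d s\le\frac{M^2}{\sqrt2},
\]
because the double integral of $|u(w(s))-u(w(s'))|^2$ equals $2M^2-2|\int_Au(w)|^2$. The pairs in $A\times(\Omega\setminus A)$ contribute at most $M(1-M)$. Integrating \eqref{eq:kato} and using \eqref{eq:attr}, we get
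\begin{equation}\label{eq:hj}
\partial_tU\le-\frac14M^2+\frac{2\sigma^2}{r^2}M\qquad\text{for a.e. }t.
\end{equation}

Let $b>B/4$. We claim that $rU(t,r)<b$ for all $t,r$. We have $rU\le\frac14\int_A|w|^2$ and $rU\le r\|w\|_{L_1}$. Hence the claim holds at $t=0$, and $rU\to0$ as $r\to0$ or $r\to\infty$, locally uniformly in $t$. If the claim fails, there is thus a first time $t_*>0$ and some $r_*$ with $U(t_*,r_*)=b/r_*$. The convex function $U(t_*,\cdot)$ is touched from above by $b/r$ at $r_*$, so it is differentiable there. This means that $M(t_*,r_*)=b/r_*^2$ and $\Lambda(|w(t_*)|=r_*)=0$. In particular, $M(\cdot,r_*)$ is continuous at $t_*$. As $b>8\sigma^2$, inequality \eqref{eq:hj} shows that $U(\cdot,r_*)$ is strictly decreasing near $t_*$, contradicting the minimality of $t_*$. Consequently,
\begin{equation}\label{eq:U}
U(t,r)\le\frac{B}{4r}\qquad\text{and}\qquad M(t,r)\le\frac2r\,U\Big(t,\frac r2\Big)\le\frac B{r^2}.
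\end{equation}

(ii) By \eqref{eq:attr}, the right-hand side of \eqref{eq:kato} is at most $2\sigma^2/r^2$. Hence
\begin{equation}\label{eq:duhamel}
z(t+T)\le e^{\lambda T\Delta}z(t)+2\sigma^2T/r^2\qquad\text{for }t,T\ge0.
\end{equation}
Take $t=0$ and let $r\downarrow\|w(0)\|_{L_\infty}+(\sigma^2T)^{1/3}$.

(iii) Take $r\coloneqq\max\{1,\lambda^{-n/(3n+4)}\}$ and $T\coloneqq r^3$. Then
\[
\|e^{\lambda T\Delta}\|_{L_1\to L_\infty}\le C_n\big(1+(\lambda T)^{-n/2}\big)\le2C_nr^2.
\]
By \eqref{eq:U} and \eqref{eq:duhamel}, we get $\|w(t+T)\|_{L_\infty}\le(1+C_nB/2+2\sigma^2)\,r$ for all $t\ge0$. On $[0,T]$, we use (ii).
\end{proof}

For $\lambda=0$, the rates in time cannot be improved in any dimension $d\ge2$.

\begin{example}[Flow along a line]\label{ex:line}
Let $n=1$, $\lambda=0$, $q=g_0=0$ and $\nu=\frac12(\delta_{e_2}+\delta_{-e_2})$. Define $\phi$ by
\[
\partial_t\phi(t,s)=2s-1-\frac{\phi}{\sqrt{1+\phi^2}},\qquad\phi(0,s)=0.
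\]
Then $\phi(t,\cdot)$ is strictly increasing for $t>0$, and $g=\phi e_1$ solves \eqref{eq:cauchy}. For $\eps\coloneqq1-s<\frac12$, the function $\phi$ increases in $t$, and
\[
\partial_t\phi\ge\frac1{2(1+\phi^2)}-2\eps\ge2\eps\qquad\text{as long as}\quad1+\phi^2\le\frac1{8\eps}.
\]
Hence $1+\phi^2\ge1/(8\eps)$ whenever $t^{-2/3}\le\eps<\frac12$. The support thus grows like $t^{1/3}$, and the second moment is at least $\frac1{12}\log t-C$. \hfill$\Box$
\end{example}

This example relies on all mass lying exactly on a line, and related particle equilibria are saddles, see \cite[Proposition 1.6]{RSW}. It does not tell us what densities do. Before turning to them, we show that a sufficiently strong regularization also removes the dissipation-of-mass defect.

\begin{proposition}\label{prop:exp}
Let $d\ge2$, let $\nu=q_\#\Lambda$ have a bounded density, and set $I_\nu\coloneqq\sup_x\int|x-y|^{-1}\d\nu(y)$. If $\lambda\ge4I_\nu/\pi^2$ and $g_0$ is bounded, then every strong solution of \eqref{eq:cauchy} satisfies $W_\infty(g(t)_\#\Lambda,\nu)\le\|g(t)-q\|_{L_\infty}\le Ce^{-ct}$ for some $c,C>0$.
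\end{proposition}

\begin{proof}
Let a prime denote evaluation at $s'$. Since $\int u(q-q')\d s'=(u*\nu)(q)$, we have
\[
\int w\cdot f=\frac12\iint(w-w')\cdot\big(\xi-u(q-q')\big)-\int w\cdot\big((u*\nu)(g)-(u*\nu)(q)\big).
\]
By \eqref{eq:unit} and Poincar\'e's inequality, the first term is at most
\[
\iint\frac{|w-w'|^2}{|q-q'|}\le4I_\nu\Big\|w-\int w\Big\|_{L_2}^2\le\lambda\|\nabla w\|_{L_2}^2 .
\]
The matrix $\nabla(u*\nu)$ is continuous and positive definite, and $g$ stays bounded by Theorem \ref{thm:bounds}(iii). So the second integral is at least $c\|w\|_{L_2}^2$, and $\|w(t)\|_{L_2}\le Ce^{-ct}$ follows. Finally, Duhamel's formula gives $\|w(t+T)\|_{L_\infty}\le CT^{-n/2}\|w(t)\|_{L_2}+2T$ for $T\le1$. Choosing $T=e^{-ct/n}$ proves the claim with a smaller $c$.
\end{proof}

\section{Escape of Mass to Infinity}\label{sec:escape}

We now consider the unregularized flow from Theorem \ref{thm:wp}. We state the main theorem and reduce it to an escape criterion, which is proved in the remaining subsections.

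\subsection{The main theorem}

\begin{theorem}\label{thm:main}
Let $d\ge12$.
\begin{enumerate}[\rm(i)]
\item There are a target $\nu$ with $C_c^\infty$-density, a nonempty open set $\mathcal O\subset\PP_2(\R^d)$ and $c,C>0$ with the following property. For every $\gamma_0\in\mathcal O$ with bounded density, the flow \eqref{eq:wgf} satisfies
\[
\lim_{t\to\infty}W_2(\gamma_t,\nu)=\infty,
\]
and for all sufficiently large $r$,
\[
\frac c{r^2}\le\liminf_{t\to\infty}\gamma_t(|x|>r)\le\limsup_{t\to\infty}\gamma_t(|x|>r)\le\frac C{r^2}.
\]
\item Let $\gamma_0,\nu\in\PP_2(\R^d)$ be any measures with bounded densities, let $\supp\nu$ be compact, and let $\eps\in(0,1)$. Then there are probability measures $\tilde\mu,\tilde\nu$ with $C_c^\infty$-densities such that the second moment of the flow with initial measure $(1-\eps)\gamma_0+\eps\tilde\mu$ and target $(1-\eps)\nu+\eps\tilde\nu$ tends to infinity.
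\end{enumerate}
\end{theorem}

Being open, $\mathcal O$ contains measures with $C_c^\infty$-densities.

The escape is driven by the bulk of the mass, which remains near a stationary state. Let $\mu_*,\nu_*$ be compactly supported probability measures with potential $\psi_*\coloneqq\psi_{\mu_*,\nu_*}$ and velocity $v_*\coloneqq v_{\mu_*,\nu_*}$. We call $(\mu_*,\nu_*)$ a \emph{jet source} if there are finitely many bounded open sets $G_i$, the \emph{wells}, with $C^1$-boundaries and disjoint closures, such that:
\begin{enumerate}[(S1)]
\item $\supp\mu_*\subset\bigcup_iG_i$, and every point of $\supp\mu_*\cap G_i$ minimizes $\psi_*$ on $\overline{G_i}$.
\item $\nu_*$ has no atom on $\partial G_i$, and $v_*$ points strictly into $G_i$ on $\partial G_i$.
\item $p_*\coloneqq\int y\d(\nu_*-\mu_*)\ne0$ and $\int|P_{p_*}y|^2\d(\nu_*-\mu_*)>0$.
\end{enumerate}
Condition (S3) says that the two means differ, and that $\nu_*$ has the larger total variance orthogonal to their difference. The following proposition is proved in the appendix. It is the only place where $d\ge12$ is used.

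\begin{proposition}\label{prop:source}
For every $d\ge12$, there exists a jet source.
\end{proposition}

\begin{theorem}[Escape criterion]\label{thm:escape}
Let $d\ge2$, and let $(\mu_*,\nu_*)$ be a jet source supported in $\{|x|<R_0\}$, $R_0\ge1$. Then there are $\kappa>0$, $\delta\in(0,1]$ and a nonempty open set $\UU\subset\R^d$ with the following property. If $\gamma_0,\nu$ have bounded densities and
\begin{equation}\label{eq:data}
\supp\nu\subset\{|x|\le R_0\},\qquad W_2(\nu,\nu_*)<\delta,\qquad W_2(\gamma_0,\mu_*)<\delta,
\end{equation}
and if $\gamma_0(\UU)>0$, then
\[
\liminf_{t\to\infty}\gamma_t(|x|>r)\ge\frac\kappa{8r^2}\qquad\text{for all }r\ge\sqrt{\kappa/\gamma_0(\UU)}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Take a jet source and a mollification $\nu$ of $\nu_*$ satisfying \eqref{eq:data}. The set $\mathcal O\coloneqq\{\mu:W_2(\mu,\mu_*)<\delta,\ \mu(\UU)>0\}$ is open and nonempty. The tail bounds follow from Theorems \ref{thm:escape} and \ref{thm:bounds}(i). By Fatou's lemma, $m_2(\gamma_t)=\int_0^\infty2r\,\gamma_t(|x|>r)\d r\to\infty$, and hence $W_2(\gamma_t,\nu)\to\infty$.

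(ii) Conditions (S1)--(S3) are translation invariant, so let $0\in\supp\mu_*$. Then $(1-\eps)\delta_0+\eps\mu_*$ and $(1-\eps)\delta_0+\eps\nu_*$ form a jet source with the same wells. Take $\delta$ and $\UU$ for this pair, and choose $\tilde\mu,\tilde\nu$ with $C_c^\infty$-densities close to $\mu_*,\nu_*$, with $\tilde\mu(\UU)>0$ and $\supp\tilde\nu\subset\{|x|\le R_0\}$. If $\gamma_0$ and $\nu$ are shrunk by a large factor $L$, their mixtures with $\tilde\mu$ and $\tilde\nu$ satisfy \eqref{eq:data} for the new pair. Since \eqref{eq:wgf} is invariant under $(t,x)\mapsto(Lt,Lx)$, the claim follows by dilating all four measures by $L$.
\end{proof}

\begin{remark}[Idea of the proof]
Far away, the difference of the means turns all particles towards one ray. Along this ray, the difference of the variances pushes them outward with a force of order $r^{-2}$. A particle can only come to rest if mass of order $r^{-2}$ lies ahead of it or next to it. Mass ahead of every particle produces the inverse-square tail. The difficulty is to exclude the other case, in which the jet ends in a flat cluster orthogonal to the ray. Such a cluster can be in equilibrium, so $D(t)\to0$ does not suffice. We will trace it backward in time to show that it must persist forever, and then show that its volume would grow without bound.
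\end{remark}

\begin{remark}[Scope of the result]
The stationary state alone does not cause divergence: if $\gamma_0$ is concentrated in the wells and $\delta$ is small, the flow stays there, see the proof of Lemma \ref{lem:stable}. We do not claim that $12$ is the smallest possible dimension. We also prove no lower bound on the speed of divergence in Theorem \ref{thm:main}.
\end{remark}

\subsection{The bulk and its far field}

From now on, we work in the setting of Theorem \ref{thm:escape}. By Theorem \ref{thm:bounds}(i) with $q=0$, the measures $\mu=\gamma_t$ satisfy
\begin{equation}\label{eq:tail}
\mu(|y|>r)\le B/r^2\quad\text{for all }r>0,\qquad B\coloneqq32R_0^2 .
\end{equation}
This implies, for $r\ge1$ and $0\le\theta\le1$,
\begin{equation}\label{eq:moments}
\int_{|y|\le r}|y|^2\d\mu\le1+2B\log r,\qquad\int_{|y|>r}|y|^\theta\d\mu\le2Br^{\theta-2}.
\end{equation}
We call a pair $(\mu,\nu)$ \emph{$\beta$-admissible} if \eqref{eq:tail} holds, $\supp\nu\subset\{|x|\le R_0\}$, $W_1(\mu,\mu_*)\le\beta$ and $W_1(\nu,\nu_*)\le\beta$. As $\beta\to0$, such pairs satisfy
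\begin{equation}\label{eq:unif}
v_{\mu,\nu}\to v_*\quad\text{uniformly on compact sets containing no atom of }\mu_*+\nu_*.
\end{equation}
Indeed, $u$ is bounded and continuous outside the origin, so $x_k\to x$ and $\mu_k\rightharpoonup\mu_*$ imply $(u*\mu_k)(x_k)\to(u*\mu_*)(x)$ if $\mu_*(\{x\})=0$, and likewise for $\nu_*$.

\begin{lemma}\label{lem:stable}
For every $\beta>0$, there is $\delta\in(0,1]$ such that \eqref{eq:data} implies that $(\gamma_t,\nu)$ is $\beta$-admissible for all $t\ge0$.
\end{lemma}

\begin{proof}
By (S2) and \eqref{eq:unif}, we may decrease $\beta$ so that the velocity of every $\beta$-admissible pair points strictly into the wells. Suppose that the claim fails for flows $\gamma^k$ with targets $\nu^k$ and $\delta_k\to0$. Let $t_k$ be the first time with $W_1(\gamma^k_{t_k},\mu_*)=\beta$. By \eqref{eq:tail}, a subsequence of $\gamma^k_{t_k}$ converges in $W_1$ to some $\bar\mu\ne\mu_*$.

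No particle leaves a well before $t_k$, so $\bar\mu(\overline{G_i})\ge\liminf_k\gamma_0^k(G_i)\ge\mu_*(G_i)$. Equality holds because the right-hand sides sum to one. By (S1), we get $\int\psi_*\d(\bar\mu-\mu_*)\ge0$. On the other hand, the energy decreases along each flow, so $\F_{\nu_*}(\bar\mu)\le\F_{\nu_*}(\mu_*)$. Now \eqref{eq:expand} gives $\MMD(\bar\mu,\mu_*)=0$, a contradiction.
\end{proof}

Let $e_*\coloneqq u(p_*)$. By (S3), we can fix $\alpha\in(0,\frac14)$ and $\kappa>0$ such that
\begin{equation}\label{eq:kappa}
\frac12\int|P_xy|^2\d(\nu_*-\mu_*)(y)\ge4\kappa\qquad\text{whenever }|u(x)-e_*|\le\alpha .
\end{equation}
In the rest of this section, $c,C>0$ and the constants in $O(\cdot)$ depend only on $d,\mu_*,\nu_*,R_0,\alpha,\kappa$. We first choose a radius $r_0$ that is large in terms of these constants. Then we choose $\beta$ small in terms of $r_0$, and finally $\delta$ from Lemma \ref{lem:stable}. The set in Theorem \ref{thm:escape} is the truncated cone
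\[
\UU\coloneqq\{x:|x|>r_0,\ |u(x)-e_*|<\alpha\}.
\]
For an admissible pair, we write $v\coloneqq v_{\mu,\nu}$, $p\coloneqq\int y\d(\nu-\mu)$ and $e\coloneqq u(p)$, and we define the \emph{tube}
\[
\TT\coloneqq\{x:|x|>r_0,\ |u(x)-e|\le|x|^{-9/10}\}.
\]
By the choice of $r_0$ and $\beta$, we may assume that
\begin{equation}\label{eq:small}
c\le|p|\le C,\qquad|e-e_*|\le\alpha/4,\qquad r_0^{-9/10}\le\alpha/4,\qquad\mu(|y|>r_0)\le r_0^{-3}.
\end{equation}
In particular, $\TT\subset\UU$.

\begin{lemma}\label{lem:far}
Let $(\mu,\nu)$ be admissible, $r\ge r_0$, and $b_r\coloneqq u*(\mu|_{\{|y|\le r/2\}}-\nu)$. Then
\begin{align}
v(x)&=\frac{P_xp}{r}+O\Big(\frac{\log r}{r^2}\Big)&&\text{for }|x|=r,\label{eq:far1}\\
\nabla b_r(x)&=-\frac{(p\cdot u(x))P_x+u(x)(P_xp)^\top+(P_xp)u(x)^\top}{|x|^2}+O\Big(\frac{\log r}{r^3}\Big)&&\text{for }|x|\ge\tfrac34r.\label{eq:far2}
\end{align}
\end{lemma}

\begin{proof}
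For $|x|=r$, the remainder $u(x-y)-u(x)+P_xy/r$ is $O(|y|^2/r^2)$ if $|y|\le r/2$, and $O(|y|/r)$ otherwise. Integrating against $\mu-\nu$ and using \eqref{eq:moments} gives \eqref{eq:far1}.

For $|x|\ge\frac34r$ and $|y|\le r/2$, we have $\nabla u(x-y)=\nabla u(x)-(y\cdot\nabla)\nabla u(x)+O(|y|^2/r^3)$. The measure defining $b_r$ has total mass $O(r^{-2})$ and first moment $-p+O(r^{-1})$. Hence $\nabla b_r(x)=(p\cdot\nabla)(P_x/|x|)+O(r^{-3}\log r)$, which is \eqref{eq:far2}.
\end{proof}

\begin{lemma}\label{lem:balance}
Let $(\mu,\nu)$ be admissible and $Z\coloneqq\{|y|>r_0\}\setminus(\TT\cup-\TT)$.
\begin{enumerate}[\rm(i)]
\item Let $x\in\partial\UU$. Then $v(x)\cdot u(x)>0$ if $|x|=r_0$, and $P_xv(x)\cdot e_*>0$ if $|u(x)-e_*|=\alpha$.
\item For $y\in Z$, it holds $|v(y)|>|y|^{-2}$.
\item For $x\in\TT$ and $r=|x|$, it holds
\[
v(x)\cdot u(x)\ge\frac{2\kappa}{r^2}-2\mu\big(\TT\cap\{|y|>r-\sqrt r\}\big)-2\mu(Z).
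\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $r=|x|$ and $h(y)\coloneqq1-u(x)\cdot u(x-y)\in[0,2]$. Then
\begin{equation}\label{eq:h}
v(x)\cdot u(x)=\int h\d(\nu-\mu),\qquad h(y)=\frac{|P_xy|^2}{2r^2}+O\Big(\frac{|y|^3}{r^3}\Big)\quad\text{for all }y.
\end{equation}

(i) For $r=r_0$, \eqref{eq:kappa} and \eqref{eq:h} give $v_*(x)\cdot u(x)\ge4\kappa r_0^{-2}-Cr_0^{-3}>0$, and we apply \eqref{eq:unif}. If $|u(x)-e_*|=\alpha$, then $P_xp_*\cdot e_*=|p_*||P_xe_*|^2\ge c$, and we apply \eqref{eq:far1} with $|p-p_*|\le2\beta$.

(ii) If $|y|>r_0$ and $|v(y)|\le|y|^{-2}$, then \eqref{eq:far1} gives $|P_ye|\le C|y|^{-1}\log|y|$. Hence $y\in\TT\cup-\TT$.

(iii) For small $\beta$, the second and third moments of $\nu$ and $\mu|_{\{|y|\le r_0\}}$ are close to those of $\nu_*$ and $\mu_*$. By \eqref{eq:kappa} and \eqref{eq:h},
\[
\int h\d\nu-\int_{|y|\le r_0}h\d\mu\ge\frac{3\kappa}{r^2}.
\]
Next, let $y\in\pm\TT$ with $|y|\le r-\sqrt r$. Then $|P_xy|\le|y||u(y)\mp u(x)|\le2|y|^{1/10}$. The angle between $x$ and $x-y$ is acute, so $h(y)$ is at most its squared sine $|P_xy|^2/|x-y|^2$. Splitting at $|y|=r/2$ and using \eqref{eq:moments}, we see that these $y$ contribute at most $C(r_0^{-9/5}+r^{-4/5})r^{-2}$ to $\int h\d\mu$.

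If $y\in-\TT$ and $|y|>r-\sqrt r$, then $x$ and $-y$ lie in the convex cone $\{|u-e|\le2r^{-9/10}\}$. So does $x-y$, and hence $h(y)\le Cr^{-9/5}$. These $y$ contribute at most $Cr^{-9/5}r^{-2}$.

The two contributions sum to at most $\kappa/r^2$. For all remaining $y$, we use $h\le2$.
\end{proof}

\subsection{Formation of the jet}

Let $\gamma_t$ be a flow as in Theorem \ref{thm:escape}, and let $p_t,e_t,\TT_t,Z_t$ belong to the admissible pair $(\gamma_t,\nu)$. By Lemma \ref{lem:balance}(i), no trajectory of $v$ leaves $\UU$. The next lemma shows that the trajectories in $\UU$ line up in the tube, and that each slow one has enough mass near or ahead of it.

\begin{lemma}\label{lem:jet}
For every $R>r_0$, there are a compact set $J\subset\R^d$ and a time $T$ such that the following holds for all $t\ge T$, where $\eta_t\coloneqq(X_t)_\#(\gamma_0|_J)$.
\begin{enumerate}[\rm(i)]
\item $X_t(J)\subset\UU$ and $\gamma_t(\UU\setminus X_t(J))\le R^{-3}$.
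\item $X_t(J)\cap\{|x|\le R\}\subset\TT_t$.
\item If $x\in X_t(J)$, $r=|x|\le R$ and $|v_t(x)|\le R^{-3}$, then $\eta_t(|y|>r-\sqrt r)\ge\kappa/(2r^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The open sets $X_t^{-1}(\UU)$ increase with $t$. Choose a compact subset $J$ of their union that carries all but $R^{-3}$ of its $\gamma_0$-mass. Then (i) holds from some time $T_0$ on. By Lemma \ref{lem:D}, we may assume that $D\le R^{-6}$ on $[T_0,\infty)$. Since $|\dot p_t|=|\int v_t\d\gamma_t|\le\sqrt{D(t)}$, we then have $|\dot e_t|\le CR^{-3}$.

For (ii), let $t\ge T_0+R^{5/2}$, $z\in J$ and $r\coloneqq|X_t(z)|\le R$. By \eqref{eq:far1}, the radial speed in $\UU$ is at most $C|x|^{-2}\log|x|$. Hence $|X_s(z)|\in[r/2,2r]$ for $s\in[t-r^{5/2},t]$. On this interval, the direction $\omega_s\coloneqq u(X_s(z))$ satisfies
\[
\dot\omega_s=\frac{|p_s|}{|X_s(z)|^2}P_{\omega_s}e_s+O(r^{-3}\log r).
\]
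Let $\theta_s\coloneqq|\omega_s-e_s|\le\frac12$. Since $(\omega_s-e_s)\cdot P_{\omega_s}e_s=-|P_{\omega_s}e_s|^2\le-\theta_s^2/2$, we get $\dot\theta_s\le-cr^{-2}\theta_s+Cr^{-3}\log r$ for a.e.\ $s$. Therefore
\[
\theta_t\le e^{-c\sqrt r}+Cr^{-1}\log r\le r^{-9/10}.
\]

For (iii), Lemma \ref{lem:balance}(ii) and \eqref{eq:tail} give $\gamma_t(Z_t)\le L^4D(t)+B/L^2$ for every $L>0$. Thus $\gamma_t(Z_t)\le R^{-3}$ for large $t$. Now (i), (ii) and Lemma \ref{lem:balance}(iii) yield
\[
2\eta_t(|y|>r-\sqrt r)\ge2\kappa r^{-2}-5R^{-3}\ge\kappa r^{-2}.\qedhere
\]
\end{proof}

We call a radius $r>r_0$ \emph{heavy} at time $t$ if
\[
\gamma_t\big(\UU\cap\{r-\sqrt r\le|y|\le r+\sqrt r\}\big)\ge\frac\kappa{4r^2}.
\]
If the radius $r$ in Lemma \ref{lem:jet}(iii) is not heavy, then
\begin{equation}\label{eq:ahead}
\eta_t(|y|>r+\sqrt r)>\frac\kappa{4r^2}.
\end{equation}

\subsection{Exclusion of clusters}

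The following proposition is the core of the proof.

\begin{proposition}\label{prop:noheavy}
With $\inf\emptyset=\infty$, it holds
\[
\varrho\coloneqq\liminf_{t\to\infty}\ \inf\{r>r_0:r\text{ is heavy at time }t\}=\infty .
\]
\end{proposition}

\begin{proof}
Assume that $\varrho<\infty$, and set
\[
N\coloneqq4+8\sqrt{B/\kappa},\qquad R\coloneqq N\varrho,\qquad m\coloneqq\frac\kappa{8\varrho^2},\qquad\tau\coloneqq\frac{8\varrho^{2/3}}m .
\]
The last inequality in \eqref{eq:small} gives $\varrho\ge cr_0^{3/2}$. So $\varrho$ is large in terms of our constants, and $\varrho/N\ge2r_0$. Take $J$ and $T$ from Lemma \ref{lem:jet}. After enlarging $T$, for $t\ge T$ no radius $r\le\varrho/2$ is heavy and $D(t)<mR^{-6}$. Then every set of $\gamma_t$-mass at least $m$ contains a point with $|v_t|\le R^{-3}$.

For compact $A\subset J$, let $L_A(t)\coloneqq\diam X_t(A)$, which is a Lipschitz function. We call $A$ a \emph{cluster} at time $t\ge T$ if
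\[
\gamma_0(A)\ge m,\qquad L_A(t)\le3\varrho^{2/3},\qquad X_t(A)\text{ contains a point of modulus }r\ge\varrho/N .
\]
By \eqref{eq:tail}, the set $X_t(A)$ then also contains a point of modulus at most $3\sqrt{B/\kappa}\,\varrho$. Hence it lies in $\{|x|\le R\}$, and thus in $\TT_t$. All points of its convex hull have modulus $r(1+O(\varrho^{-1/3}))$ and distance at most $R^{1/10}$ from the ray through $e_t$. On this hull, \eqref{eq:far2} becomes
\begin{equation}\label{eq:strain}
\nabla b_r(x)=-\frac{|p_t|}{|x|^2}P_{e_t}+O(\varrho^{-29/10}).
\end{equation}

\emph{Step 1: Clusters were small in the past.}
Let $A$ be a cluster at time $t$ with $L\coloneqq L_A(t)\ge\varrho^{1/3}$, and let $x,y\in X_t(A)$ with $|x-y|=L$. For $y'\ne x,y$, let $\vartheta$ be the angle at $y'$ in the triangle $x,y,y'$. Then
\[
\big(u(x-y')-u(y-y')\big)\cdot u(x-y)=\frac{|x-y'|+|y-y'|}{L}(1-\cos\vartheta)\ge1-\cos\vartheta\ge0 .
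\]
For $y'\in X_t(A)$, the side $xy$ is a longest one, so $1-\cos\vartheta\ge\frac12$. We integrate over $|y'|>r/2$, and treat the remaining field $b_r$ by \eqref{eq:strain}. Since $|P_{e_t}(x-y)|\le2R^{1/10}$, this gives
\[
\big(v_t(x)-v_t(y)\big)\cdot u(x-y)\ge\frac m2-C\varrho^{-2}\frac{\varrho^{1/5}}L-C\varrho^{-29/10}L\ge\frac m4 .
\]
Thus $L_A'(t)\ge m/4$ if the derivative exists.

This has the following consequence. Let $A\subset J$ be compact with $\gamma_0(A)\ge m$ and $L_A(t)\le2\varrho^{2/3}$, and let $T\le t'\le t$. If some $z\in A$ satisfies $|X_s(z)|\ge\varrho/N$ for all $s\in[t',t]$, then
\begin{equation}\label{eq:back}
L_A(t')\le\max\Big\{\varrho^{1/3},\,L_A(t)-\frac m4(t-t')\Big\}.
\end{equation}
In particular, $L_A(t')\le\varrho^{1/3}$ if $t'\le t-\tau$.

\emph{Step 2: Clusters were far out in the past.}
Choose $t_k\to\infty$ and radii $\varrho_k\to\varrho$ that are heavy at time $t_k$. Let
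\[
A_k\coloneqq\big\{z\in J:\big||X_{t_k}(z)|-\varrho_k\big|\le\sqrt{\varrho_k}\big\}.
\]
For large $k$, Lemma \ref{lem:jet}(i),(ii) gives $\gamma_0(A_k)\ge m$ and $L_{A_k}(t_k)\le3\sqrt\varrho$. Fix $z_k\in A_k$ and write $x_k(t)\coloneqq X_t(z_k)$. We claim that
\begin{equation}\label{eq:farout}
|x_k(t)|>\varrho/N\qquad\text{for all }t\in[T,t_k].
\end{equation}
Let $t''\coloneqq t_k-\tau\ge T$. In $\{|x|\ge\varrho/2\}$, the radial speed is at most $C\varrho^{-2}\log\varrho$, and $\tau\le C\varrho^{8/3}$. Hence $|x_k|\ge\varrho/2$ on $[t'',t_k]$. If \eqref{eq:farout} fails, there is thus a last time $t'\in[T,t'')$ with $|x_k(t')|=\varrho/N$. By \eqref{eq:back}, we have $L_{A_k}\le\varrho^{1/3}$ on $[t',t'']$.

Choose $x\in X_{t'}(A_k)$ with $|v_{t'}(x)|\le R^{-3}$, and let $r\coloneqq|x|$. Then $|r-\varrho/N|\le\varrho^{1/3}$, so $r\le2\varrho/N\le\varrho/2$ and $\sqrt r>2\varrho^{1/3}$. Since $r$ is not heavy, \eqref{eq:ahead} and \eqref{eq:tail} give
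\[
\eta_{t'}(|y|>r+\sqrt r)>\frac{\kappa N^2}{16\varrho^2}>\frac{4B}{\varrho^2}\ge\eta_{t''}(|y|>\varrho/2).
\]
Hence there is $z\in J$ with
\[
|X_{t'}(z)|>r+\sqrt r>|x_k(t')|\qquad\text{and}\qquad|X_{t''}(z)|\le\varrho/2\le|x_k(t'')|.
\]
At some time $s\in[t',t'']$, the points $X_s(z)$ and $x_k(s)$ have the same modulus. It is at most $R$, because $A_k$ is a cluster at time $s$. Both points lie in $\TT_s$, so their distance is at most $2R^{1/10}\le\varrho^{1/3}$. Therefore $L_{A_k\cup\{z\}}(s)\le2\varrho^{1/3}$, and by \eqref{eq:back} the same bound holds at time $t'$. This contradicts $|X_{t'}(z)-x|>\sqrt r$ and proves \eqref{eq:farout}. By \eqref{eq:back}, we also obtain $L_{A_k}\le3\sqrt\varrho$ on $[T,t_k]$.

\emph{Step 3: An isolated cluster persists forever.}
Along a subsequence, $z_k\to z_\infty\in J$. The trajectory $x(t)\coloneqq X_t(z_\infty)$ satisfies $|x(t)|\ge\varrho/N$ for all $t\ge T$. Let $\mathcal B_t$ be the closed ball of radius $\varrho^{2/3}$ around $x(t)$, and $E_t\coloneqq J\cap X_t^{-1}(\mathcal B_t)$. For fixed $t$, the set $E_t$ contains $A_k$ for large $k$, so $\gamma_0(E_t)\ge m$. By \eqref{eq:back},
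\[
L_{E_t}(t')\le\varrho^{1/3}\quad\text{and hence}\quad E_t\subset E_{t'}\qquad\text{for }T\le t'\le t-\tau .
\]
It follows that $A\coloneqq\bigcap_{t\ge T}E_t=\bigcap_{j\ge0}E_{T+j\tau}$ satisfies
\[
m_A\coloneqq\gamma_0(A)\ge m,\qquad L_A(t)\le\varrho^{1/3}\ \text{ for }t\ge T,\qquad\lim_{t\to\infty}\gamma_0(E_t\setminus A)=0 .
\]
As $z_\infty\in A$, the set $A$ is a cluster at all times $t\ge T$. Moreover, $\mathcal B_t\subset\UU$ by \eqref{eq:small}, since $x(t)\in\TT_t$ and $|x(t)|\ge\varrho/N\ge2r_0$. With Lemma \ref{lem:jet}(i), we get for all large $t$ that
\begin{equation}\label{eq:isolated}
\gamma_t(\mathcal B_t\setminus X_t(A))\le\varrho^{-3}.
\end{equation}

\emph{Step 4: Self-repulsion exceeds the compression.}
Fix such a time $t$. Let $r\coloneqq|x(t)|$ and $a\coloneqq|p_t|/r^2$, so that $c\varrho^{-2}\le a\le C\varrho^{-2}$. Let $Y,Y'$ be independent with law $\gamma_t|_{X_t(A)}/m_A$, and set
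\[
S\coloneqq Y-Y',\qquad\ell_1\coloneqq\E|S|>0,\qquad\ell_2\coloneqq\E|S|^2 .
\]
There are no $d+2$ points in $\R^d$ with all mutual distances equal to one. By compactness, $\sum_{i<j}(|y_i-y_j|-1)^2$ is thus bounded below by a positive constant for $y_1,\dots,y_{d+2}\in\R^d$. Applying this to independent copies of $Y/\ell_1$ and taking expectations gives
\begin{equation}\label{eq:gap}
\ell_2\ge(1+c_d)\,\ell_1^2,
\end{equation}
where $c_d\in(0,1)$ depends only on $d$. We claim that
\begin{equation}\label{eq:repulsion}
m_A/\ell_1\ge(1+c_d/2)\,a .
\end{equation}
For this, we may assume that $m_A/\ell_1<2a$. Then $\ell_1\ge c$, and hence $\ell_1\le\sqrt{\ell_2}\le C\ell_2$.

The matrix $\E[(v_t(Y)-v_t(Y'))S^\top]$ has norm at most $2\sqrt{D(t)/m}\,\sqrt{\ell_2}\le C\varrho^{-3}\ell_2$. To evaluate it, we split $v_t$ into four fields on the convex hull of $X_t(A)$.
\begin{itemize}
\item The field generated by $X_t(A)$ has mean zero at $Y$. By antisymmetry, it contributes $2m_A\E[u(S)Y^\top]=m_A\E[SS^\top/|S|]$.
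\item By \eqref{eq:strain}, we have $b_r(Y)-b_r(Y')=-\tilde aP_{e_t}S+O(\varrho^{-29/10}|S|)$ with a random scalar $\tilde a=a(1+O(\varrho^{-1/3}))$.
\item The mass in $\{|y|>r/2\}\setminus\mathcal B_t$ is $O(\varrho^{-2})$ and has distance at least $\varrho^{2/3}/2$ from the hull. Its field has Lipschitz constant $O(\varrho^{-8/3})$.
\item The field generated by $\mathcal B_t\setminus X_t(A)$ is bounded by $\varrho^{-3}$, by \eqref{eq:isolated}.
\end{itemize}
Altogether,
\begin{equation}\label{eq:virial}
m_A\,\E\Big[\frac{SS^\top}{|S|}\Big]=\E\big[\tilde a\,P_{e_t}SS^\top\big]+O(\varrho^{-8/3}\ell_2).
\end{equation}
Multiplying by $e_t$ from both sides removes the first term on the right. As $|S|\le\varrho^{1/3}$ and $m_A\ge c\varrho^{-2}$, we find $\E(e_t\cdot S)^2\le C\varrho^{-1/3}\ell_2$, so the cluster is almost flat. The trace of \eqref{eq:virial} now gives $m_A\ell_1\ge(1-C\varrho^{-1/3})\,a\,\ell_2$. Together with \eqref{eq:gap}, this proves \eqref{eq:repulsion}.

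\emph{Step 5: The volume of the cluster explodes.}
The last two fields in Step 4 have nonnegative divergence. By \eqref{eq:strain}, \eqref{eq:repulsion} and $\E|S|^{-1}\ge1/\ell_1$, we have for all large $t$ that
\[
\E[\dive v_t(Y)]\ge(d-1)\big(m_A\E|S|^{-1}-(1+C\varrho^{-1/3})a\big)\ge c\varrho^{-2}.
\]
By Liouville's formula, the left-hand side is the time derivative of $m_A^{-1}\int_A\log\det\nabla X_t\d\gamma_0$, so this quantity tends to infinity. However, by Jensen's inequality it is at most
\[
\log\Big(\frac1{m_A}\int_A\det\nabla X_t\d\gamma_0\Big)\le\log\frac{\|\gamma_0\|_{L_\infty}\operatorname{vol}(X_t(A))}{m_A},
\]
which is bounded because $L_A(t)\le\varrho^{1/3}$. This contradiction shows that $\varrho=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:escape}]
Let $r^2\ge\kappa/\gamma_0(\UU)$. Then $r>r_0$ by \eqref{eq:small}, and we apply Lemma \ref{lem:jet} with $R=r$. The absolutely continuous measure $\eta_t$ has total mass at least $\gamma_0(\UU)-r^{-3}\ge\kappa/(4r^2)$. By Proposition \ref{prop:noheavy} and Lemma \ref{lem:D}, for all large $t$ no radius in $(r_0,r]$ is heavy and $D(t)<\kappa r^{-8}/8$.

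Suppose that $\eta_t(|y|>r)<\kappa/(8r^2)$ at such a time. Choose $r'<r$ with $\eta_t(|y|>r')=\kappa/(4r^2)$. The annulus $\{r'<|y|\le r\}$ has $\eta_t$-mass larger than $\kappa/(8r^2)$, so it contains a point $x\in X_t(J)$ with $|v_t(x)|\le r^{-3}$. By \eqref{eq:ahead},
\[
\eta_t(|y|>r')\ge\eta_t(|y|>|x|)>\frac\kappa{4|x|^2}\ge\frac\kappa{4r^2},
\]
a contradiction. Hence $\gamma_t(|y|>r)\ge\eta_t(|y|>r)\ge\kappa/(8r^2)$ for all large $t$.
\end{proof}

\appendix
\section{Appendix}

We construct a jet source from sixteen nearby spheres and one distant sphere. The distant sphere produces (S3). Near the others, the potential imitates a polynomial with sixteen local minima, in analogy with the flat limit of kernel interpolation \cite{DF}.

\subsection{A polynomial lemma}

Let $\Pi_4$ denote the space of polynomials on $\R^4$ of degree at most four.

\begin{lemma}\label{lem:poly}
There is $P\in\Pi_4$ with nondegenerate local minimizers $a_1,\dots,a_{16}$ such that no nonzero $Q\in\Pi_4$ vanishes together with its gradient at all $a_i$.
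\end{lemma}

\begin{proof}
Let $q_i\coloneqq x_i^2-1$ and $x_S\coloneqq\prod_{j\in S}x_j$, and set
\[
P_\eps\coloneqq\frac18\sum_{i=1}^4q_i^2-\eps H,\qquad H\coloneqq\sum_{|S|=3}x_S .
\]
For small $\eps>0$, this polynomial has nondegenerate local minimizers $a_\sigma=\sigma+\eps\nabla H(\sigma)+O(\eps^2)$ for $\sigma\in\{\pm1\}^4$. They satisfy $q_j(a_\sigma)=2\eps\sum_{|S|=3,\,S\ni j}\sigma_S+O(\eps^2)$. Every $Q\in\Pi_4$ can be written uniquely as
\[
Q=Q_0+\sum_{i=1}^4q_iQ_i+\eps^{-1}\sum_{i,j=1}^4c_{ij}q_iq_j,
\]
where $Q_0,\dots,Q_4$ are affine in each variable, $\deg Q_i\le2$ for $i\ge1$, and $c_{ij}=c_{ji}$. As $\eps\to0$, the linear map sending $(Q_0,\dots,Q_4,c)$ to the numbers $Q(a_\sigma)$ and $\partial_iQ(a_\sigma)$ converges to the map with values
\[
Q_0(\sigma)\qquad\text{and}\qquad\partial_iQ_0(\sigma)+2\sigma_i\Big(Q_i(\sigma)+4\sum_{|S|=3}\sigma_S\sum_{j\in S}c_{ij}\Big).
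\]
Suppose that all these values vanish. The monomials $x_S$ are linearly independent on $\{\pm1\}^4$. Hence $Q_0=0$, $Q_i=0$, and $\sum_{j\in S}c_{ij}=0$ for all four triples $S$, which forces $c=0$. The limit map is thus injective, and so is the map for small $\eps$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:source}}

\emph{Step 1: The kernel on spheres.}
For $x=(x',x'')\in\R^3\times\R^{d-3}$, let $\pi(x)\coloneqq(x',|x''|)$. For $\zeta\in\R^3\times(0,\infty)$, let $\omega_\zeta$ be the uniform probability measure on the sphere $\pi^{-1}(\zeta)$, and define
\[
k(\zeta,\tilde\zeta)\coloneqq\int|x-y|\d\omega_{\tilde\zeta}(y),\qquad x\in\pi^{-1}(\zeta).
\]
Write $x''=\zeta_4\theta_0$ and $y''=\tilde\zeta_4\theta$ with unit vectors $\theta_0,\theta$. Then $x-y$ is linear in $(\zeta,\tilde\zeta)$, and $|x-y|^2\ge\zeta_4\tilde\zeta_4|\theta-\theta_0|^2$. So the derivatives of the integrand up to order eight are locally $O(|\theta-\theta_0|^{-7})$. This is integrable on a sphere of dimension $d-4\ge8$, and hence $k\in C^8$.

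Let $\zeta_0\coloneqq(0,0,0,1)$, and let $\mathcal I$ be the set of multi-indices $\iota\in\mathbb N_0^4$ with $1\le|\iota|\le4$. We claim that the matrix
\[
\Gamma\coloneqq\big(\partial_\zeta^\iota\partial_{\tilde\zeta}^{\iota'}k(\zeta_0,\zeta_0)\big)_{\iota,\iota'\in\mathcal I}
\]
is negative definite. For $c\ne0$, the compactly supported distribution $\varsigma\coloneqq\sum_\iota c_\iota\partial^\iota_\zeta\omega_\zeta|_{\zeta_0}$ is nonzero, as it maps $f\circ\pi$ to $\sum_\iota c_\iota\partial^\iota f(\zeta_0)$. Replacing the derivatives by difference quotients gives signed measures of total mass zero. We apply \eqref{eq:mmd} to them and use Fatou's lemma to obtain $-c^\top\Gamma c\ge2C_d\int|\hat\varsigma(\xi)|^2|\xi|^{-d-1}\d\xi>0$.

\emph{Step 2: Prescribing the potential.}
Take $P$ and $a_i$ from Lemma \ref{lem:poly}. Choose small disjoint closed balls $\mathcal N_i$ around $a_i$ on which $\nabla^2P$ is positive definite, such that values and gradients at $b_1,\dots,b_{16}$ still determine every $Q\in\Pi_4$ for all $b\in\mathcal N\coloneqq\prod_i\mathcal N_i$. Using the pseudoinverse, we find linear combinations $\ell^b_\iota$ of the values and first derivatives at the $b_i$, with coefficients continuous in $b$, such that $\ell_\iota^b(Q)=\partial^\iota Q(0)$ for $Q\in\Pi_4$ and $\iota\in\mathcal I$. For small $h>0$, set
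\[
\ell_\iota^{b,h}(f)\coloneqq h^{-|\iota|}\,\ell^b_\iota\big(f(\zeta_0+h\,\cdot)\big).
\]
By Taylor's theorem, these functionals are uniformly bounded on $C^4$ of a fixed ball around $\zeta_0$. For $f\in C^4$, they converge to $\partial^\iota f(\zeta_0)$ as $h\to0$, uniformly in $b$.

For $L\ge2$, let $\zeta_\infty\coloneqq(L,0,0,L)$ and $\zeta_i\coloneqq\zeta_0+hb_i$, and define
\[
\ell(f)\coloneqq f(\zeta_\infty)-f(\zeta_1)+\sum_{\iota\in\mathcal I}c_\iota\ell^{b,h}_\iota(f),\qquad\Psi(\zeta)\coloneqq\ell\big(k(\zeta,\cdot)\big).
\]
We determine $c$ from the linear system
\begin{equation}\label{eq:system}
\partial^\iota\Psi(\zeta_0)=h^{4-|\iota|}\,\partial^\iota P(0),\qquad\iota\in\mathcal I .
\end{equation}
Its matrix tends to $\Gamma$ as $h\to0$. The derivatives of $k(\cdot,\zeta_\infty)$ at $\zeta_0$ of orders one to four are bounded independently of $L$. For small $h$, there is thus a unique solution $c$, which is continuous in $b$ and bounded uniformly in $b,h,L$.

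Let $\zeta'\coloneqq(\zeta^{(1)},\zeta^{(2)},\zeta^{(3)})$ denote the first three coordinates of $\zeta$, and let $f_e(\zeta)\coloneqq|\zeta|^2-(e\cdot\zeta')^2$ for unit vectors $e\in\R^3$. Then $\ell(\zeta')=(L,0,0)+O(1)$ and $\ell(f_e)\ge L^2-O(1)$. We fix $L$ so large that
\begin{equation}\label{eq:signs}
|\ell(\zeta')|\ge1\qquad\text{and}\qquad\ell(f_e)\ge1\qquad\text{for all }e,\ b\text{ and small }h.
\end{equation}
Since $k\in C^8$, the fourth derivatives of $\Psi$ are equicontinuous at $\zeta_0$, uniformly in $b$ and $h$. By \eqref{eq:system},
\[
h^{-4}\big(\Psi(\zeta_0+h\,\cdot)-\Psi(\zeta_0)\big)\to P-P(0)\qquad\text{as }h\to0,
\]
in $C^2$ on bounded sets and uniformly in $b$. We fix $h$ so small that, uniformly in $b$, the function $\Psi(\zeta_0+h\,\cdot)$ is strongly convex on each $\mathcal N_i$ and has positive outward derivative on $\partial\mathcal N_i$.

\emph{Step 3: The measures.}
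Write
\[
\ell(f)=f(\zeta_\infty)+\sum_{i=1}^{16}\big(s_if(\zeta_i)+w_i\cdot\nabla f(\zeta_i)\big),
\]
where $s_i\in\R$ and $w_i\in\R^4$ are continuous in $b$. Since $\ell(1)=0$, we have $\sum_is_i=-1$. For small $\eps>0$, we obtain probability measures
\[
\mu^b\coloneqq\frac1{16}\sum_{i=1}^{16}\omega_{\zeta_i},\qquad
\nu^b\coloneqq\eps\,\omega_{\zeta_\infty}+\sum_{i=1}^{16}\Big(\frac1{16}+\eps s_i\Big)\omega_{\zeta_i+16\eps w_i}.
\]
They satisfy, uniformly in $b$ and with the $C^2$-norm taken near $\zeta_0$,
\begin{equation}\label{eq:approx}
\eps^{-1}\int f\circ\pi\d(\nu^b-\mu^b)=\ell(f)+O(\eps\|f\|_{C^2}).
\end{equation}
Hence $\psi_{\mu^b,\nu^b}=\eps\,\widetilde\Psi\circ\pi$, where $\widetilde\Psi\to\Psi$ in $C^2$ near $\zeta_0$ as $\eps\to0$. For a small fixed $\eps$, the function $\widetilde\Psi(\zeta_0+h\,\cdot)$ is strongly convex on each $\mathcal N_i$ and has an interior minimizer $b_i'$, which is continuous in $b$. By Brouwer's theorem, the map $b\mapsto b'$ has a fixed point in $\mathcal N$. Let $(\mu_*,\nu_*)$ be the corresponding pair.

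Each $\zeta_i$ is now a nondegenerate local minimizer of $\widetilde\Psi$. The preimages under $\pi$ of small open balls around the $\zeta_i$ are therefore wells satisfying (S1) and (S2). By symmetry, $p_*\in\R^3\times\{0\}$. For small $\eps$, \eqref{eq:signs} and \eqref{eq:approx} give $p_*\ne0$. Since $|P_{p_*}y|^2=f_e(\pi(y))$ for $(e,0)=u(p_*)$, they also give the second condition in (S3). \hfill$\Box$

\end{document}
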